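# Sharp Bounds on Sphere Sizes in the Sum-Rank Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size of a sphere in the sum-rank metric up to a factor of $1.39$, for every field, block size and number of blocks, and every radius strictly between zero and the maximal weight. The size equals the known entropy bound times a factor between $v^ve^{-v}/\Gamma(v+1)$ and $e^{-v}I_0(v)$, where $v$ is the variance of the weight under the Boltzmann distribution. The upper function is best possible at every $v>0$, the lower one at every positive integer $v$, and their quotient tends to $1$ as $v\to\infty$. The same bounds hold for every coordinate-additive metric whose weight enumerator has only real zeros. For the sum-rank metric with $\ell$ blocks of equal size we also remove the implicit Boltzmann parameter: a closed formula followed by $O(\log\log\ell)$ rational steps gives bounds within a factor of $2$.

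## 1 Introduction

Sphere sizes enter the sphere-packing and Gilbert–Varshamov bounds and the cost of generic decoding. In the Hamming metric they have a simple formula. In the sum-rank metric they are sums over all ways of distributing the radius $t$ among $\ell$ blocks, and one usually works with estimates.

Closed-form bounds for the sum-rank metric were given in [1, 2]. For an arbitrary coordinate-additive metric, Loeliger [3] bounded the volume of a ball by $q^{\ell H_\rho}$, where $H_\rho$ is the entropy of a Boltzmann distribution with mean weight $\rho=t/\ell$. Beeloo-Sauerbier Couvée, Jerkovits and Bariffi [4] advanced both approaches. They proved the entropy bound for spheres over the whole range of radii, added a lower bound, and sharpened the closed forms. Two gaps remain. For fixed $\rho$, their entropy lower bound in general loses a factor $e^{\Theta(\sqrt\ell)}$, and it applies only to the largest of $\Theta(\sqrt\ell)$ neighbouring spheres. Their closed-form upper bounds can exceed the true size by a factor exponential in $\ell$. The classical saddle-point method [5, 6] gives exact asymptotics, but for a fixed alphabet as $\ell\to\infty$.

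In this paper we close both gaps for the sum-rank metric. Our main result (Theorem 9) states that, whenever $t$ lies strictly between $0$ and the maximal weight,
$$
\frac{v^ve^{-v}}{\Gamma(v+1)}\;\le\;\frac{|\mathcal S_t^\ell|}{q^{\ell H_\rho}}\;\le\;e^{-v}I_0(v).
$$
Here $v$ is the variance of the total weight under the Boltzmann distribution. The two sides always differ by a factor less than $1.39$. For blocks of equal size, Theorem 12 turns them into explicit bounds. Both results use that the weight enumerator has only real zeros. For other weight functions we obtain only the weaker Proposition 7.

The proof passes through sums of independent Bernoulli variables, a classical device surveyed by Pitman [7]. Gaussian approximations to their point probabilities are given in [7, 8]. For a sum of $N$ such variables with integer mean $t$ and variance $v$, the following lower bounds on the probability of the value $t$ are known.

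- Hoeffding [9], and Gurvits [10] in the language of capacity, give $\binom Nt(t/N)^t(1-t/N)^{N-t}$.
- The bound $t^te^{-t}/t!$ holds for all ultra-log-concave variables [11].
- Darroch's theorem on the mode [12], combined with [13], gives $(1+12v)^{-1/2}$.

The first two lose unbounded factors in the sum-rank metric, and the third has the wrong constant for large $v$. Our main tool, Proposition 4, shows that the mean in $t^te^{-t}/t!$ may be replaced by the variance. To our knowledge this inequality is new. The Bessel upper bound for Bernoulli sums is standard (cf. [14]). The real zeros come from combining an inequality in [4] with a criterion of Hutchinson and Kurtz [15, 16].

Section 2 fixes the notation. Section 3 proves the entropy bounds, and Section 4 applies them to the sum-rank metric, shows their sharpness and makes them explicit. Section 5 compares the results with earlier bounds, and Section 6 concludes.

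## 2 Preliminaries

Throughout, $q$ is a prime power, $\ell$ is a positive integer and $\mathrm i$ is the imaginary unit.

### 2.1 Coordinate-Additive Metrics

Let $\mathcal A\ne\{0\}$ be a finite abelian group with a **weight function** $\operatorname{wt}:\mathcal A\to\mathbb N$, that is, a symmetric subadditive function vanishing only at $0$. Let $\mu$ be the largest weight and $A_j$ the number of elements of weight $j$. Thus $A_0=1$, and $A_j=0$ for $j\notin\{0,\dots,\mu\}$.

The weight of a tuple in $\mathcal A^\ell$ is the sum of the weights of its entries. The **sphere** $\mathcal S_t^\ell$ and the **ball** $\mathcal B_t^\ell$ consist of the tuples of weight exactly $t$ and at most $t$, respectively. The **sum-rank metric** is the case $\mathcal A=\mathbb F_q^{m\times\eta}$ with the rank as weight, so that $\mu=\min\{m,\eta\}$.

The spheres of radius $0$ and $\mu\ell$ have sizes $1$ and $A_\mu^\ell$. From now on $t$ is an integer with $0<t<\mu\ell$, and $\rho=t/\ell$.

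### 2.2 Generating Functions and the Boltzmann Distribution

The **weight enumerator** is $F(z)=\sum_jA_jz^j$. For $x>0$, the **Boltzmann distribution** gives $a\in\mathcal A$ the probability $x^{\operatorname{wt}(a)}/F(x)$. Under it, the weight has mean and variance
$$
M(x)=xF'(x)/F(x),\qquad V(x)=xM'(x)>0 .
$$
Let $W_x$ be the total weight of $\ell$ independent samples, and put $Q(x)=F(x)^\ell x^{-t}$. Then, for every integer $j$,
$$
|\mathcal S_{t+j}^\ell|=Q(x)\,x^{-j}\Pr(W_x=t+j).\tag{1}
$$
The function $M$ increases from $0$ to $\mu$, so there is a unique $y=q^{-\beta}$ with $M(y)=\rho$. Let $H_\rho$ be the entropy, to base $q$, of the Boltzmann distribution at $y$. Directly from the definitions,
$$
q^{\ell H_\rho}=Q(y),\qquad \mathbb E\,W_y=t,\qquad v:=\operatorname{Var}W_y=\ell V(y).
$$

We call the weight function **real-rooted** if all zeros of $F$ are real. In this case $F(z)=\prod_{j=1}^\mu(1+\lambda_jz)$ with all $\lambda_j>0$. The generating function of $W_x$ is $(F(xz)/F(x))^\ell$. Hence $W_x$ is distributed as a sum of $\mu\ell$ independent Bernoulli variables, with each success probability $\lambda_jx/(1+\lambda_jx)$ taken $\ell$ times.

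### 2.3 Two Special Functions

For $v>0$ define
$$
L(v)=\frac{v^ve^{-v}}{\Gamma(v+1)},\qquad U(v)=e^{-v}I_0(v)=\frac1\pi\int_0^\pi e^{-v(1-\cos\theta)}\,d\theta ,
$$
where $I_0$ is the modified Bessel function. For $0<\theta<\pi$ put
$$
R(\theta)=\frac{\theta}{\sin\theta},\qquad \varphi(\theta)=1-\theta\cot\theta+\ln R(\theta).
$$
Then $\varphi(0+)=0$ and
$$
\varphi'(\theta)=\frac{R(\theta)+R(\theta)^{-1}-2\cos\theta}{\sin\theta}>0.\tag{2}
$$
Parts (a) and (b) of the next lemma are classical (see [17]).

**Lemma 1.** *For $v>0$ the following hold.*

*(a) $L(v)=\frac1\pi\int_0^\pi e^{-v\varphi(\theta)}d\theta$. In particular, $L$ is decreasing.*

*(b) $\sqrt{2\pi v}\,L(v)$ is increasing and lies between $e^{-1/(12v)}$ and $1$.*

*(c) $U(v)<1.39\,L(v)$. Moreover, $U(v)/L(v)=1+\frac5{24v}+O(v^{-2})$ as $v\to\infty$.*

*Proof.* (a) Hankel's formula gives
$$
L(v)=\frac1{2\pi\mathrm i}\int e^{v(z-1-\ln z)}\frac{dz}z
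$$
along a loop around the negative axis. Take $z=R(\theta)e^{\mathrm i\theta}=\theta\cot\theta+\mathrm i\theta$ for $-\pi<\theta<\pi$, with $R$ and $\varphi$ extended evenly. On this path $z-1-\ln z=-\varphi(\theta)$ and $dz/z=(R'/R+\mathrm i)\,d\theta$. The odd term $R'/R$ contributes nothing.

(b) This is Stirling's formula with Binet's remainder, which is positive, decreasing and less than $1/(12v)$.

(c) We have $\ln(U/L)=c(v)-v\ln v$, where $c(v)=\ln I_0(v)+\ln\Gamma(1+v)$ is convex. Also $c(0)=0$, $c(\frac12)<-0.059$ and $c(1)<0.236$. Thus $c(v)\le-0.118v$ on $[0,\frac12]$ and $c(v)\le0.59v-0.354$ on $[\frac12,1]$. Since $av-v\ln v\le e^{a-1}$ for every real $a$, we obtain for $v\le1$
$$
\ln(U/L)\le\max\{e^{-1.118},\,e^{-0.41}-0.354\}<0.327<\ln1.39 .
$$
For $v\ge1$ we use $\max_{v>0}\sqrt v\,U(v)=0.4688\ldots$ from [14, Theorem 1]. With (b), it gives $U/L<0.469\sqrt{2\pi}\,e^{1/12}<1.28$.

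The last claim follows from the standard expansions $\sqrt{2\pi v}\,U(v)=1+\frac1{8v}+O(v^{-2})$ and $\sqrt{2\pi v}\,L(v)=1-\frac1{12v}+O(v^{-2})$. ∎

## 3 Information-Theoretic Bounds on Spheres

In our notation, the bounds to be improved read as follows.

**Theorem 2** ([4, Theorems 8 and 10]). *Let $0<\varepsilon<1$ and $\delta=\sqrt{v/(1-\varepsilon)}$. Then*
$$
|\mathcal S_t^\ell|\le q^{\ell H_\rho}\qquad\text{and}\qquad\max_{|j|<\delta}|\mathcal S_{t+j}^\ell|\ge\frac{\varepsilon\,q^{-|\beta|\delta}}{2\lceil\delta\rceil-1}\,q^{\ell H_\rho}.
$$

By (1), the quotient $|\mathcal S_t^\ell|/q^{\ell H_\rho}$ is the probability that $W_y$ equals its mean. We first bound such probabilities for Bernoulli sums. In Propositions 3 and 4, $W$ is a sum of independent Bernoulli variables with success probabilities $p_1,\dots,p_N\in(0,1)$. We write $v_j=p_j(1-p_j)$ and $v=\sum_jv_j$.

### 3.1 Upper Bound

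We include the short proof of the following standard estimate.

**Proposition 3.** *For every integer $k$ we have $\Pr(W=k)\le U(v)$.*

*Proof.* We have
$$
|1-p_j+p_je^{\mathrm i\theta}|^2=1-2v_j(1-\cos\theta)\le e^{-2v_j(1-\cos\theta)}.
$$
Hence $|\mathbb E\,e^{\mathrm i\theta W}|\le e^{-v(1-\cos\theta)}$, and Fourier inversion gives the claim. ∎

### 3.2 Lower Bound

The Fourier integrand oscillates, which makes lower bounds harder. We therefore integrate along the path of steepest descent, where the integrand is positive. We then compare it, angle by angle, with the integrand in Lemma 1(a).

**Proposition 4.** *If $t=\mathbb E\,W$ is an integer, then $\Pr(W=t)\ge L(v)$.*

*Proof.* Note that $0<t<N$. On the strip $w=u+\mathrm i\theta$, $|\theta|<\pi$, use the principal logarithm to define the holomorphic function
$$
K(w)=\sum_{j=1}^N\bigl(\ln(1-p_j+p_je^w)-p_jw\bigr).
$$
Then $e^{K(w)}=\mathbb E\,e^{w(W-t)}$. Let $0<\theta<\pi$ and write $z=e^w=re^{\mathrm i\theta}$. Differentiation gives
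$$
K'(w)=\sum_jv_j\zeta_j,\qquad\zeta_j=\frac{z-1}{1-p_j+p_jz},
$$
where
$$
\operatorname{Im}\zeta_j=\frac{r\sin\theta}{|1-p_j+p_jz|^2}>0,\qquad\frac{|\zeta_j|^2}{\operatorname{Im}\zeta_j}=\frac{r+r^{-1}-2\cos\theta}{\sin\theta}.\tag{3}
$$
The last quotient does not depend on $j$, which is what makes the comparison possible.

*Step 1: locating the path.* Fix $\theta$. For $p\in[0,1]$ let
$$
g_r(p)=\arg(1-p+pz)-p\theta ,
$$
so that $\operatorname{Im}K=\sum_jg_r(p_j)$. We have $g_r(0)=g_r(1)=0$. The derivative $g_r'(p)$ has the sign of
$$
r\sin\theta-\theta\,|1-p+pz|^2,
$$
a strictly concave quadratic in $p$.

If $r>R(\theta)$, this quadratic is positive at $p=0$, so it changes sign exactly once on $(0,\infty)$. Thus $g_r$ first increases and then decreases, and $g_r>0$ on $(0,1)$. The identity $g_r(p)=-g_{1/r}(1-p)$ shows that $g_r<0$ on $(0,1)$ if $r<1/R(\theta)$.

By (3), $\partial_u\operatorname{Im}K=\operatorname{Im}K'>0$. Hence there is exactly one $u=u(\theta)$ with $\operatorname{Im}K(u+\mathrm i\theta)=0$. It is smooth in $\theta$ by the implicit function theorem, and
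$$
|u(\theta)|\le\ln R(\theta).\tag{4}
$$
In particular, $u(0+)=0$.

Uniformly in $\theta$, $\operatorname{Im}K$ tends to $-t\theta$ as $u\to-\infty$ and to $(N-t)\theta$ as $u\to+\infty$. Therefore $u(\theta)$ stays bounded as $\theta\to\pi$.

*Step 2: the integrand along the path.* The function $h(\theta)=K(u(\theta)+\mathrm i\theta)$ is real, and $h(0+)=0$. Since $h'=K'\cdot(u'+\mathrm i)$ is real, we have $u'=-\operatorname{Re}K'/\operatorname{Im}K'$. Hence $h'=-|K'|^2/\operatorname{Im}K'$.

Put $r=e^{u(\theta)}$. The Cauchy–Schwarz inequality, followed by (3), (4) and (2), gives
$$
-h'(\theta)=\frac{\bigl|\sum_jv_j\zeta_j\bigr|^2}{\sum_jv_j\operatorname{Im}\zeta_j}\le\sum_jv_j\frac{|\zeta_j|^2}{\operatorname{Im}\zeta_j}=v\,\frac{r+r^{-1}-2\cos\theta}{\sin\theta}\le v\varphi'(\theta).
$$
Integrating from $0$ yields $h\ge-v\varphi$ on $(0,\pi)$.

*Step 3: the integral.* Let $P_k=\Pr(W=t+k)$. The finite sum
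$$
\Psi(w)=P_0w+\sum_{k\ne0}\frac{P_k}k\,e^{kw}
$$
is a primitive of $e^{K}$, and
$$
\operatorname{Im}\Psi(u+\mathrm i\theta)=P_0\theta+\sum_{k\ne0}\frac{P_k}k\,e^{ku}\sin k\theta .
$$
Along the path $u=u(\theta)$, this expression has derivative $\operatorname{Im}\bigl(e^{h}(u'+\mathrm i)\bigr)=e^{h}$. Since $u(\theta)$ is bounded, the expression tends to $0$ as $\theta\to0$ and to $\pi P_0$ as $\theta\to\pi$. By Step 2 and Lemma 1(a),
$$
P_0=\frac1\pi\int_0^\pi e^{h(\theta)}d\theta\ge\frac1\pi\int_0^\pi e^{-v\varphi(\theta)}d\theta=L(v).\qquad∎
$$

Applying Propositions 3 and 4 to $W_y$ in (1) proves the following theorem.

**Theorem 5.** *For every real-rooted weight function, every $\ell\ge1$ and every integer $0<t<\mu\ell$,*
$$
L(v)\,q^{\ell H_\rho}\le|\mathcal S_t^\ell|\le U(v)\,q^{\ell H_\rho}.
$$

Balls are also determined up to an absolute constant. The condition $y\le1$ below says that $\rho$ is at most the average weight $M(1)$ of the alphabet.

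**Corollary 6.** *Assume the hypotheses of Theorem 5. If $y\le1$, then*
$$
\frac1{2y+(1-y)/L(v)}\le\frac{|\mathcal B_t^\ell|}{q^{\ell H_\rho}}\le\min\Bigl\{1,\frac{U(v)}{1-y}\Bigr\},
$$
*where the minimum is $1$ for $y=1$. These bounds differ by a factor less than $3.39$. If $y>1$, then $\frac12|\mathcal A|^\ell\le|\mathcal B_t^\ell|\le|\mathcal A|^\ell$.*

*Proof.* Put $f_j=\Pr(W_y=t-j)$ and $s=\sum_{j\ge0}f_j$. If the mean of a Bernoulli sum is an integer, then it is a median [18]. Hence $s\ge\frac12$.

If $y>1$, each success probability of $W_1$ is smaller than the corresponding one of $W_y$. So $|\mathcal B_t^\ell|/|\mathcal A|^\ell=\Pr(W_1\le t)\ge s\ge\frac12$.

Let $y\le1$. By (1), $|\mathcal B_t^\ell|=q^{\ell H_\rho}\sum_{j\ge0}f_jy^j$. The upper bound follows from $s\le1$ and Proposition 3.

For the lower bound, let $g_j=f_0(1-f_0/s)^j$. This sequence has the same first term and the same sum as $(f_j)_{j\ge0}$. The law of a Bernoulli sum is log-concave, so $\{j\ge0:f_j\ge g_j\}$ is an interval $\{0,\dots,J\}$. Therefore
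$$
\sum_{j\ge0}(f_j-g_j)y^j=\sum_{j\ge0}(f_j-g_j)(y^j-y^J)\ge0 .
$$
Now $\sum_jg_jy^j=\bigl(y/s+(1-y)/f_0\bigr)^{-1}$ and $f_0\ge L(v)$, which gives the lower bound. The quotient of the two bounds is at most $2y+U(v)/L(v)<3.39$. ∎

### 3.3 Other Weight Functions

Without real zeros, the factor $q^{-|\beta|\delta}$ in Theorem 2 can still be removed in the following two cases. Both come from inserting known inequalities into (1). Part (a) covers the Lee metric for every modulus.

**Proposition 7.** *(a) If $A_0,\dots,A_\mu$ is positive and log-concave, then*
$$
\frac{q^{\ell H_\rho}}{\sqrt{2\pi e\,(v+1/12)}}\le|\mathcal S_t^\ell|\le\frac{q^{\ell H_\rho}}{\sqrt{1+v}} .
$$
*(b) For any weight function, if $v\ge16\mu^2$, then*
$$
\max_{|j|<4\mu}|\mathcal S_{t+j}^\ell|\ge\frac{q^{\ell H_\rho}}{10\sqrt v}.
$$

*Proof.* (a) Convolution preserves log-concavity, so $W_y$ is log-concave. Every point probability of a log-concave integer variable with variance $v$ is at most $(1+v)^{-1/2}$ [19]. This is the upper bound.

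Let $\psi$ be the concave piecewise linear interpolation of $k\mapsto\ln\Pr(W_y=k)$. Jensen's inequality gives $\psi(t)\ge\mathbb E\,\psi(W_y)$, and the right-hand side is minus the entropy of $W_y$ in nats. An integer variable with variance $v$ has entropy at most $\frac12\ln\bigl(2\pi e(v+\frac1{12})\bigr)$ [20]. This is the lower bound.

(b) We use the Berry–Esseen theorem for identically distributed summands, which holds with constant $0.48$ [21]. Each summand of $W_y$ has third absolute central moment at most $\mu V(y)$. So the distribution function of $(W_y-t)/\sqrt v$ is within $0.48\mu/\sqrt v$ of the standard normal one.

The normal measure of $[0,x]$ is at least $0.34x$ for $0\le x\le1$. Hence, for either sign,
$$
\Pr\bigl(0\le\pm(W_y-t)<4\mu\bigr)\ge(1.36-0.96)\frac{\mu}{\sqrt v}.
$$
One of these $4\mu$ values therefore has probability at least $1/(10\sqrt v)$. Choose the sign for which $y^{-j}\ge1$ in (1). ∎

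## 4 Bounds on Spheres in the Sum-Rank Metric

In this section $\mathcal A=\mathbb F_q^{m\times\eta}$, so that
$$
A_k=\prod_{j=0}^{k-1}\frac{(q^m-q^j)(q^\eta-q^j)}{q^k-q^j}\qquad(0\le k\le\mu).
$$
We first check that Theorem 5 applies and that it is sharp. We then replace $y$ by an explicit approximation.

### 4.1 The Number of Matrices of Fixed Rank

For $0\le k\le\mu$ put $b_k=A_{k+1}/A_k$ and $c_k=A_{k-1}/A_k$. The inequality $b_kc_k\le q^{-2}$ was observed in [4], where it serves to prove log-concavity.

**Lemma 8.** *(a) For $0\le k\le\mu$ and $j\ge1$,*
$$
b_kc_k<q^{-2},\qquad\frac{A_{k+j}}{A_k}\le b_k^{\,j}q^{-j(j-1)},\qquad\frac{A_{k-j}}{A_k}\le c_k^{\,j}q^{-j(j-1)}.
$$
*(b) The rank weight is real-rooted.*

*(c) $V(x)<1$ for all $x>0$.*

*Proof.* (a) For $1\le k\le\mu$,
$$
\frac{A_k}{A_{k-1}}=\frac{(q^m-q^{k-1})(q^\eta-q^{k-1})}{q^{k-1}(q^k-1)}.
$$
When $k$ increases by one, the numerator decreases and the denominator grows by a factor greater than $q^2$. This gives the first inequality, which is trivial for $k\in\{0,\mu\}$. Multiplying consecutive quotients gives the other two.

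(b) A polynomial with positive coefficients satisfying $A_k^2>4A_{k-1}A_{k+1}$ for $0<k<\mu$ has only real zeros [15, 16]. By (a) this criterion applies, since $q^2\ge4$.

(c) Let $X$ be the rank of one Boltzmann sample at $x$, and let $k$ be its most likely value. Then $\alpha=b_kx$ and $\gamma=c_k/x$ are at most $1$, and $\alpha\gamma\le\frac14$. So for $j\ge2$ we have $\alpha^j+\gamma^j\le1+(\alpha\gamma)^j\le\frac{17}{16}$. By (a),
$$
\frac{\mathbb E[(X-k)^2-1]}{\Pr(X=k)}\le-1+\frac{17}{16}\sum_{j\ge2}(j^2-1)2^{-j(j-1)}<-1+\frac{17}{16}\cdot0.88<0 .
$$
Hence $V(x)\le\mathbb E(X-k)^2<1$. ∎

### 4.2 Sharp Entropy Bounds

**Theorem 9.** *In the sum-rank metric, for all $q,m,\eta,\ell$ and all integers $0<t<\mu\ell$,*
$$
\frac{v^ve^{-v}}{\Gamma(v+1)}\;q^{\ell H_\rho}\;\le\;|\mathcal S_t^\ell|\;\le\;e^{-v}I_0(v)\;q^{\ell H_\rho}.
$$
*The quotient of the two bounds is less than $1.39$, and it is $1+\frac5{24v}+O(v^{-2})$ as $v\to\infty$. The bounds are sharp in the following sense.*

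*(a) For every positive integer $v^*$ there is a sequence of parameters along which $v\to v^*$ and $|\mathcal S_t^\ell|/q^{\ell H_\rho}\to L(v^*)$.*

*(b) For every real $v^*>0$ there is a sequence of parameters along which $v\to v^*$ and $|\mathcal S_t^\ell|/q^{\ell H_\rho}\to U(v^*)$.*

*Proof.* The bounds and the claims on their quotient follow from Theorem 5, Lemma 8(b) and Lemma 1(c).

(a) Take $m=\eta=1$ and $t=v^*$, and let $\ell\to\infty$. Then $W_y$ is binomial with parameters $\ell$ and $t/\ell$. So $v\to t$ and $\Pr(W_y=t)\to t^te^{-t}/t!=L(v^*)$.

(b) Take $m=\eta=2$ and $t=\ell$. Since $\rho=1$, the ranks $0,1,2$ have probabilities $\varepsilon,1-2\varepsilon,\varepsilon$, where $\varepsilon>0$ depends only on $q$. By Lemma 8(a), $\varepsilon/(1-2\varepsilon)=\sqrt{b_1c_1}<1/q$. Let $q\to\infty$ with $\ell=\lceil v^*/(2\varepsilon)\rceil$. Then $v=2\varepsilon\ell\to v^*$, and
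$$
\Pr(W_y=t)=\frac1\pi\int_0^\pi\bigl(1-2\varepsilon(1-\cos\theta)\bigr)^\ell d\theta\longrightarrow U(v^*).\qquad∎
$$

The proof of the two bounds uses only that the weight enumerator of the whole space has real zeros. They therefore also hold for blocks of different sizes. In that case one replaces $F^\ell$ by the product of the enumerators of the blocks in the definitions of $W_x$ and $Q$, defines $y$ by $\mathbb E\,W_y=t$, and reads $q^{\ell H_\rho}$ as $Q(y)$ and $v$ as $\operatorname{Var}W_y$.

### 4.3 Explicit Bounds

The equation $M(y)=\rho$ has degree $\mu$. Its lack of a closed-form solution is the reason for the separate closed-form bounds in [4]. We approximate $y$ by keeping only the three ranks nearest to $\rho$.

Choose an integer $k$ with $|\rho-k|\le\frac12$ and put $\xi=\rho-k$. Let $x_0$ be the positive solution of
$$
(1-\xi)\,b_kx-(1+\xi)\,c_k/x=\xi .\tag{5}
$$
Explicitly,
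$$
x_0=\frac{\xi+\sqrt{\xi^2+4(1-\xi^2)b_kc_k}}{2(1-\xi)b_k}\quad\text{if }k<\mu,\qquad x_0=\frac{(1+\xi)c_k}{|\xi|}\quad\text{if }k=\mu .
$$
Note that $\xi>0$ if $k=0$, and $\xi<0$ if $k=\mu$.

**Lemma 10.** *With $\omega=1+9/(2q^2)$ we have $x_0/\omega\le y\le\omega x_0$.*

*Proof.* Put $\alpha=b_kx_0$ and $\gamma=c_k/x_0$. Multiplying (5) by $\alpha$ and using $\alpha\gamma\le\frac14$ gives $\alpha^2-\frac14\le\xi(\alpha+\frac12)^2$. Since $\xi\le\frac12$, it follows that $\alpha\le\frac32$. Thus $3\alpha/q^2\le\omega-1$.

The difference $M(x)-\rho$ has the sign of
$$
D(x)=\sum_{j\in\mathbb Z}(j-\xi)\frac{A_{k+j}}{A_k}x^j .
$$
Take $x=x_0/\omega$. For $j\ge1$ we have $j-\xi\le(1-\xi)(2j-1)\le(1-\xi)3^{j-1}$ and $q^{-j(j-1)}\le q^{-2(j-1)}$. By Lemma 8(a), the terms with $j\ge1$ add up to at most
$$
(1-\xi)\frac\alpha\omega\sum_{j\ge0}\Bigl(\frac{3\alpha}{\omega q^2}\Bigr)^{j}=\frac{(1-\xi)\alpha}{\omega-3\alpha/q^2}\le(1-\xi)\alpha .
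$$
The term $j=0$ equals $-\xi$, the term $j=-1$ is at most $-(1+\xi)\gamma$, and the remaining terms are nonpositive. By (5), $D(x_0/\omega)\le0$, so $y\ge x_0/\omega$.

The same argument, with $(j,\xi,\alpha,\gamma)$ replaced by $(-j,-\xi,\gamma,\alpha)$, gives $D(\omega x_0)\ge0$. ∎

To refine $x_0$, define for $n\ge0$
$$
d_n=\frac{\rho-M(x_n)}{V(x_n)},\qquad x_{n+1}=\begin{cases}x_n(1+d_n)&\text{if }d_n\ge0,\\ x_n/(1-d_n)&\text{if }d_n<0.\end{cases}
$$
Each step is rational and needs only the values of $F$, $F'$ and $F''$ at $x_n$. In the variable $\ln x$, it is the damped Newton step for generalized self-concordant functions [22, 23]. Put
$$
\tau_n=\frac1{(1+2q^2/9)^{2^n}-1}.
$$

**Lemma 11.** *For all $x>0$ and real $u$ we have $e^{-|u|}V(x)\le V(xe^u)\le e^{|u|}V(x)$. Moreover, $\epsilon_n=|\ln(x_n/y)|$ satisfies $e^{\epsilon_n}\le1+\tau_n$ for all $n\ge0$.*

*Proof.* By Lemma 8(b), $V(e^s)=\sum_jp_j(1-p_j)$ with $p_j=\lambda_je^s/(1+\lambda_je^s)$. Its derivative in $s$ is $\sum_jp_j(1-p_j)(1-2p_j)$, which has absolute value at most $V(e^s)$. This proves the first claim.

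Since $\frac d{ds}M(e^s)=V(e^s)$, integrating between $\ln x_n$ and $\ln y$ gives
$$
1-e^{-\epsilon_n}\le|d_n|\le e^{\epsilon_n}-1 .
$$
The step moves $\ln x_n$ towards $\ln y$ by $\ln(1+|d_n|)$, a distance between $\ln(2-e^{-\epsilon_n})$ and $\epsilon_n$. Therefore
$$
1-e^{-\epsilon_{n+1}}\le1-e^{-\epsilon_n}(2-e^{-\epsilon_n})=(1-e^{-\epsilon_n})^2 .
$$
By Lemma 10, $1-e^{-\epsilon_0}\le(1+2q^2/9)^{-1}$. Hence $1-e^{-\epsilon_n}\le(1+2q^2/9)^{-2^n}$, which is equivalent to the second claim. ∎

**Theorem 12.** *Consider the sum-rank metric with $\ell$ blocks of size $m\times\eta$, and let $0<t<\mu\ell$. For $n\ge0$ put $\nu_n=\ell V(x_n)$. Then*
$$
\frac{e^{-\nu_n\tau_n^2/2}}{\sqrt{1+\tau_n}}\;L(\nu_n)\,\frac{F(x_n)^\ell}{x_n^{\,t}}\;\le\;|\mathcal S_t^\ell|\;\le\;U(\nu_n)\,\frac{F(x_n)^\ell}{x_n^{\,t}} .
$$
*The quotient of the two bounds is less than $1.39\sqrt{1+\tau_n}\,e^{\ell\tau_n^2/2}$. In particular, it is less than $2$ whenever*
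$$
(1+2q^2/9)^{2^n}\ge1+2\sqrt\ell .
$$

*Proof.* The upper bound is (1) at $x=x_n$, together with Proposition 3.

For the lower bound, Lemma 11 gives $v\le(1+\tau_n)\nu_n$. By Lemma 1(a) and (b),
$$
L(v)\ge L\bigl((1+\tau_n)\nu_n\bigr)\ge\frac{L(\nu_n)}{\sqrt{1+\tau_n}} .
$$
The function $s\mapsto\ln Q(e^s)$ has second derivative $\ell V(e^s)$, and its first derivative vanishes at $\ln y$. Taylor's formula and Lemma 11 give
$$
\ln\frac{Q(x_n)}{Q(y)}\le\nu_n\int_0^{\epsilon_n}ue^u\,du\le\nu_n\int_0^{\epsilon_n}(e^u-1)e^u\,du\le\frac{\nu_n\tau_n^2}2 .
$$
Inserting both estimates into $|\mathcal S_t^\ell|\ge L(v)Q(y)$ proves the lower bound.

The bound on the quotient follows from Lemma 1(c) and from $\nu_n<\ell$, which holds by Lemma 8(c). Under the last condition, $\tau_n\le1/(2\sqrt\ell)$. The quotient is then less than $1.39\sqrt{3/2}\,e^{1/8}<2$. ∎

Thus $O(\log\log\ell)$ steps suffice, uniformly in $q,m,\eta,t$. No step is needed if $\ell\le q^4/81$, and four steps are enough for every $q$ and all $\ell\le10^8$.

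## 5 Comparison of Bounds

We first consider the entropy bounds in the sum-rank metric. Theorem 9 lowers the upper bound of Theorem 2 by the factor $U(v)<1$, which is asymptotic to $1/\sqrt{2\pi v}$. Its lower bound concerns the sphere $\mathcal S_t^\ell$ itself and does not contain the factor $q^{-|\beta|\delta}$.

Next we consider the closed forms. Let $m,\eta\ge2$ and $t=\ell$. Every upper bound in [4, Theorems 14 and 16], and the one in [1], is then at least
$$
A_1^\ell\,\Bigl(1+\sqrt{\tfrac{\pi}{2\ln q}}\Bigr)^{\ell-1}.
$$
Indeed, in the notation of [4] we have $\kappa_{q,m,\eta}(\ell)\,q^{\ell(m+\eta-1)}=A_1^\ell$ and $\gamma_q^\ell\ge\kappa_{q,m,\eta}(\ell)$, while $\binom{2\ell-1}{\ell-1}\ge3^{\ell-1}$. On the other hand, Lemma 8(a) at $x=\sqrt{c_1/b_1}$ gives
$$
|\mathcal S_\ell^\ell|\le\Bigl(\frac{F(x)}x\Bigr)^\ell\le A_1^\ell\Bigl(1+\frac1q+\sum_{j\ge1}q^{-j^2}\Bigr)^\ell\le A_1^\ell\Bigl(1+\frac9{4q}\Bigr)^\ell .
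$$
Since $9/(4q)<\sqrt{\pi/(2\ln q)}$, those bounds exceed the true size by a factor exponential in $\ell$, for every $q$. For large $q$ the exponent per block is at least of order $1/\sqrt{\ln q}$. In Theorem 12, the closed-form case $n=0$ already has a gap with exponent at most $81/(8q^4)$ per block, at every radius.

By Lemma 8(b), the bound of Hoeffding and Gurvits [9, 10] also applies to the sum-rank metric. It is exact for $\mu=1$, but it deteriorates as the blocks grow. At $t=\mu\ell/2$ it gives at most $\sqrt{2/(\pi\mu\ell)}\,q^{\ell H_\rho}$. As $v<\ell$, Lemma 1 shows that the lower bound of Theorem 9 is at least $0.46\sqrt\mu$ times as large.

The table shows rounded values for $q=m=\eta=2$ and $t=\ell=10$. Here $F(z)=1+9z+6z^2$, $y=1/\sqrt6$ and $v\approx3.525$. The exact size is $57\,122\,950\,653\approx5.71\cdot10^{10}$.

| Bound | Lower | Upper |
|---|---|---|
| Closed forms [4, Theorems 19 and 16] | $1.19\cdot10^{8}$ | $4.69\cdot10^{13}$ |
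| Entropy bound [4, Theorem 8] | – | $2.69\cdot10^{11}$ |
| [9, 10] with Lemma 8(b) | $4.74\cdot10^{10}$ | – |
| Theorem 9 | $5.58\cdot10^{10}$ | $5.97\cdot10^{10}$ |

## 6 Conclusions

The entropy and the variance of the Boltzmann distribution determine the size of a sum-rank sphere of radius $0<t<\mu\ell$ within a factor of $1.39$. As functions of the variance, the upper bound is sharp everywhere and the lower bound is sharp at the positive integers. Balls are determined within a factor of $3.39$. For blocks of equal size, an explicit computation with $O(\log\log\ell)$ steps gives the sphere size within a factor of $2$.

We have not determined the best lower bound at non-integer variance. Sharp constants for weights that are not real-rooted, such as the Lee weight for large moduli, also remain open.
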